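\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}[1]{\mathbb{G}_{#1}}
\newcommand{\Pin}{\mathrm{Pin}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Classification of the Equivariant Linear Maps\\ of Projective Geometric Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that respect Euclidean symmetry need linear layers that commute with it. For the Geometric Algebra Transformer, Brehmer, de Haan, Behrends, and Cohen determined all such layers on the projective geometric algebra $\ga{d,0,1}$: they are built from grade projections and multiplication by the null vector $e_0$. Their proof rests on four lemmas about blades and on the Cartan--Dieudonn\'e theorem. We prove the same classification, in every dimension, from a single lemma about basis monomials. The argument uses only the formula for a reflection. It also extends to Clifford algebras of any signature $(p,q,r)$ with $p+q\ge1$.
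\end{abstract}

\section{Introduction}

Points, lines, planes, and rigid motions can all be stored as elements of one vector space, the projective geometric algebra. The Geometric Algebra Transformer (GATr) of Brehmer et al.~\cite{gatr} uses this space for its features. The main theorem of that paper, its Proposition~1, lists all linear maps of the algebra that commute with Euclidean motions. It guarantees that GATr's linear layers, with nine parameters per pair of channels, miss no equivariant map.

We give a shorter and more elementary proof, in three steps.
\begin{description}
\item[Signs:] The coordinate reflections split the algebra into two-dimensional eigenspaces. An equivariant map preserves each of them, which lets us read off its parameters. We subtract the map with these parameters and study the remainder.
\item[Kernel:] In an invariant subspace, one reflection trades a Euclidean factor of a basis monomial for any absent basis vector, including $e_0$. Applied to the kernel of the remainder, this rule shows that the remainder has rank at most one.
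\item[Image:] Applied to the image, the same rule excludes rank one.
\end{description}

\section{Background}
\label{sec:background}

\paragraph{Projective geometric algebra}
Fix $d\ge1$.\footnote{This assumption is implicit in \cite{gatr} and cannot be dropped. For $d=0$ there are no reflections, so every linear map is equivariant, including one that sends $e_0$ to $1$.}
The algebra $\ga{d,0,1}$ is generated over $\R$ by pairwise anticommuting elements $e_0,e_1,\dots,e_d$ with $e_0^2=0$ and $e_1^2=\dots=e_d^2=1$. Their linear combinations are the \emph{vectors}, with inner product $\langle u,a\rangle=(ua+au)/2$.

For $S\subseteq\{0,\dots,d\}$, the \emph{monomial} $e_S$ is the product of the $e_i$ with $i\in S$, in increasing order. The monomials form a basis. Those with $|S|=k$ span the \emph{$k$-vectors}, and $\langle x\rangle_k$ denotes the $k$-vector part of $x$. We abbreviate
\[
b_0=1,\qquad b_k=e_1e_2\cdots e_k\quad(1\le k\le d).
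\]
The only monomial of grade $d+1$ is $e_0b_d$.

\paragraph{Representing transformations}
Let $x\mapsto\hat x$ be the algebra automorphism that negates all vectors. A vector $u$ with $u^2\ne0$ defines the \emph{reflection} $\rho_u(x)=u\hat xu^{-1}$. This is a composition of two algebra automorphisms, so it acts on a product factor by factor. On a vector $a$, the identity $ua=2\langle u,a\rangle-au$ gives
\begin{equation}
\rho_u(a)=a-\frac{2\langle u,a\rangle}{u^2}\,u .
\label{eq:reflection}
\end{equation}
The group $\Pin(d,0,1)$ consists of the products of unit vectors, and acts by composing the corresponding reflections. Rescaling $u$ does not change $\rho_u$, so we will not normalize it.

\paragraph{Equivariance}
A linear map is \emph{equivariant} if it commutes with this action, that is, with every $\rho_u$. A subspace is \emph{invariant} if every $\rho_u$ maps it into itself. The kernel and the image of an equivariant linear map are invariant.

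\section{The classification}
\label{sec:main}

\subsection{Statement}

The result below is Proposition~1 of \cite{gatr}, together with its converse.

\begin{prop}[Brehmer, de Haan, Behrends, Cohen]
\label{prop:main}
A linear map $\phi:\ga{d,0,1}\to\ga{d,0,1}$ commutes with the action of $\Pin(d,0,1)$ if and only if there are real numbers $w_0,\dots,w_{d+1}$ and $v_0,\dots,v_d$ such that
\begin{equation}
\phi(x)=\sum_{k=0}^{d+1}w_k\langle x\rangle_k+\sum_{k=0}^{d}v_k\,e_0\langle x\rangle_k .
\label{eq:linear}
\end{equation}
\end{prop}

\subsection{Proof}
\label{sec:proof}

\paragraph{The listed maps are equivariant}
This direction is standard. By Eq.~\eqref{eq:reflection}, $\rho_u$ fixes $e_0$, so it commutes with multiplication by $e_0$. It also preserves grades. Indeed, it sends a monomial of grade $k$ to a product $a_1\cdots a_k$ of pairwise anticommuting vectors, which equals $\frac1{k!}\sum_\sigma\operatorname{sgn}(\sigma)\,a_{\sigma(1)}\cdots a_{\sigma(k)}$. That expression is multilinear and alternating, so expanding the vectors in the basis leaves only products of $k$ distinct basis vectors.

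\paragraph{Trading indices}
The other direction needs one lemma.

\begin{lemma}
\label{lemma:trade}
Let $0\le k\le d$. An invariant subspace $U$ that contains $b_k$ contains all $k$-vectors.
\end{lemma}

\begin{proof}
Suppose $e_S\in U$. Choose a nonzero index $i\in S$ and any index $j\notin S$, and write $e_S=\pm e_iy$ with $y=e_{S\setminus\{i\}}$. The vector $u=e_i+e_j$ has $u^2\in\{1,2\}$ and is orthogonal to every factor of $y$. Hence Eq.~\eqref{eq:reflection} gives
\begin{equation}
\rho_u(e_iy)=e_iy-\frac{2}{u^2}\,(e_iy+e_jy),
\label{eq:trade}
\end{equation}
and so $e_jy\in U$. We may therefore trade any nonzero index for any absent one. Every $k$-element set $T\subseteq\{0,\dots,d\}$ is reached from $\{1,\dots,k\}$ in this way: trade the indices outside $T$, one at a time, for the missing elements of $T$.
\end{proof}

\paragraph{There are no other maps}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
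Let $\phi$ be equivariant.

\emph{Signs.} For $1\le i\le d$, the reflection $\rho_{e_i}$ negates $e_S$ if $i\in S$ and fixes it otherwise. These $d$ signs determine $S\setminus\{0\}$. The joint eigenspaces of $\rho_{e_1},\dots,\rho_{e_d}$ are thus the spaces $\operatorname{span}(e_S,e_0e_S)$ with $S\subseteq\{1,\dots,d\}$. Since $\phi$ preserves each of them, there are real numbers $w_k,v_k,c$ with
\[
\phi(b_k)=w_kb_k+v_ke_0b_k\quad(0\le k\le d),
\qquad
\phi(e_0b_d)=w_{d+1}e_0b_d+c\,b_d .
\]
Subtract from $\phi$ the right-hand side of Eq.~\eqref{eq:linear} with these coefficients. The remainder $\psi$ is equivariant and satisfies
\[
\psi(b_0)=\dots=\psi(b_d)=0,\qquad\psi(e_0b_d)=c\,b_d .
\]

\emph{Kernel.} By Lemma~\ref{lemma:trade}, the kernel of $\psi$ contains all $k$-vectors with $k\le d$. The image of $\psi$ is therefore spanned by $c\,b_d$.

\emph{Image.} If $c\ne0$, the image is an invariant line containing $b_d$. By Lemma~\ref{lemma:trade} it contains all $d$-vectors, but these form a space of dimension $d+1\ge2$. Hence $c=0$ and $\psi=0$.
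\end{proof}

\subsection{Extensions}

\paragraph{Finitely many reflections}
The proof used equivariance of $\phi$ only for $u=e_i$ with $i\geq 1$ and for $u=e_i+e_j$ with $i\ne j$. A linear map that commutes with these $d(d+3)/2$ reflections is therefore equivariant to the whole group.

\paragraph{Other signatures}
Let $\ga{p,q,r}$ have $p$ generators of square $1$, $q$ of square $-1$, and $r$ of square $0$. Let $\N$ be the unital subalgebra generated by the last $r$. The group $\Pin(p,q,r)$ is generated by the vectors of square $\pm1$ and acts as before.

\begin{prop}
\label{prop:general}
Let $p+q\ge1$. A linear map $\phi:\ga{p,q,r}\to\ga{p,q,r}$ commutes with the action of $\Pin(p,q,r)$ if and only if
\[
\phi(x)=\sum_{k=0}^{p+q+r}a_k\langle x\rangle_k\qquad\text{for some } a_k\in\N .
\]
\end{prop}

For $r\le1$, the argument above needs only a different choice of $u$, to keep $u^2$ nonzero. For $r\ge2$, the grades above $p+q$ take one more step. Appendix~\ref{app:general} gives a proof for all $r$.

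\section{Comparison}

Table~\ref{tbl:comparison} sets our argument beside the one in Appendix~A.1 of \cite{gatr}. Both test $\phi$ on $b_k$ with the coordinate reflections, and we take that starting point from there.

\begin{table}[h]
\centering
\small
\begin{tabular}{p{0.22\textwidth}p{0.42\textwidth}p{0.24\textwidth}}
\toprule
Task & Proof in \cite{gatr} & This proof\\
\midrule
Pass from $b_k$ to all $k$-vectors &
Transitivity on Euclidean, non-null, and ideal blades, using Gram--Schmidt, Cartan--Dieudonn\'e, and translations (Lemmas 1 and 4) &
Eq.~\eqref{eq:trade}\\
\addlinespace
Make $\phi(b_k)$ a blade &
Splitting $\phi$ into equivariant maps from blades to blades (Lemma 3) &
Not needed\\
\addlinespace
Determine $\phi(b_k)$ &
Criteria for a reflection to fix or negate a blade, using contractions and tangential and normal parts (Lemma 2) &
Signs of monomials\\
\addlinespace
Treat grade $d+1$ &
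A further tangency argument &
Our Lemma~\ref{lemma:trade} again\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to \cite{gatr}.}
\label{tbl:comparison}
\end{table}

The savings have two sources. First, a linear map that vanishes on an orbit vanishes on its span, so we never have to describe the orbit. Reaching the monomials is enough. Second, the signs constrain an arbitrary multivector, so $\phi(b_k)$ does not have to be split into blades. This also avoids a delicate point in Lemma~3 of \cite{gatr}: a summand of $\phi(b_k)$ extends to an equivariant map only if it is fixed by the stabilizer of $b_k$, which is not checked there.

\section{Related work}

\paragraph{Geometric algebra networks}
Ruhe et al.~\cite{ruhe} prove that grade projections and polynomials are equivariant in every signature, and build layers from them. De Haan et al.~\cite{dehaan} recover Eq.~\eqref{eq:linear} for $d=3$ by computing a null space numerically. Spinner et al.~\cite{spinner} use the same numerical method for the spacetime algebra. Recent surveys~\cite{xuan,zhong} also report the formula. We know of no earlier proof of completeness for all $d$ besides that of \cite{gatr}, and of no earlier statement of Proposition~\ref{prop:general} for $r\ge2$.

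\paragraph{Reflection representations}
Our tools are classical. Sign changes and swaps of coordinates are a folklore way to show that the exterior powers of $\R^n$ are irreducible and pairwise non-isomorphic under $\mathrm{O}(n)$. Steinberg~\cite{steinberg} proved the corresponding statement for irreducible Euclidean reflection groups.

Closest in method is Hu's generalization of Steinberg's theorem~\cite{hu}. Hu restricts an endomorphism to joint eigenspaces of reflections and then compares its coefficients by moving one index at a time. That theorem assumes that the representation on vectors is irreducible. This fails here, because $\R e_0$ is an invariant line, and the failure is the source of the terms $v_k$. What we add is that the trade in Eq.~\eqref{eq:trade} still works in one direction when $e_j$ is null, and that this suffices once it is applied to both kernel and image.

\section{Discussion}

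The classification of GATr's linear layers follows from the reflection formula and one lemma about monomials, used twice. It requires no theory of blades and no structure theorem for the orthogonal group.

The proof does depend on reflections. The even subgroup $\mathrm{Spin}(d,0,1)$ admits further equivariant maps, such as multiplication by $e_0b_d$, and we do not classify those. Nor do we treat the multilinear version of the problem, for which de Haan et al.~\cite{dehaan} state a conjecture.

\appendix

\section{Theoretical results for other signatures}
\label{app:general}

This appendix proves Proposition~\ref{prop:general}. The proof of Proposition~\ref{prop:main} does not depend on it.

Put $n=p+q$. Call the non-null generators $e_1,\dots,e_n$ and the null ones $f_1,\dots,f_r$. The monomials $f_T$ with $T\subseteq\{1,\dots,r\}$ form a basis of $\N$, and we again write $b_k=e_1\cdots e_k$.

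\begin{proof}[Proof of Proposition~\ref{prop:general}]
Reflections fix $\N$ pointwise by Eq.~\eqref{eq:reflection}, and they preserve grades as in Sec.~\ref{sec:proof}. So the listed maps are equivariant. Conversely, let $\phi$ be equivariant. For each $k$ we find $a_k\in\N$ such that $\phi(x)=a_kx$ on all $k$-vectors.

\emph{Trades and signs.} Suppose that a monomial $\pm e_iy$ lies in an invariant subspace, and let $g$ be a generator absent from it. The vector $u=2e_i+g$ has $u^2=4e_i^2+g^2\ne0$, and
\[
\rho_u(e_iy)=e_iy-\frac{4e_i^2}{u^2}\,(2e_iy+gy).
\]
So $gy$ lies in the subspace too: any non-null factor can be traded for any absent generator. We will apply this rule to the kernel of the equivariant map $x\mapsto\phi(x)-a_kx$. Moreover, $\phi$ preserves the joint eigenspaces of $\rho_{e_1},\dots,\rho_{e_n}$, which are the spaces $\N e_S$ with $S\subseteq\{1,\dots,n\}$.

\emph{Grades $k\le n$.} We have $\phi(b_k)=a_kb_k$ for some $a_k\in\N$. Trades lead from $b_k$ to every monomial of grade $k$, so $\phi(x)=a_kx$ on all $k$-vectors.

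\emph{Grades $k=n+l$ with $1\le l\le r$.} A monomial of grade $k$ has at least $l$ null factors, so it is reached by trades from some $f_Tb_n$ with $|T|=l$. Write $b_n=e_1b'$, and define linear maps $M,M':\N\to\N$ by
\[
\phi(zb_n)=M(z)\,b_n,\qquad\phi(zb')=M'(z)\,b'.
\]
It suffices to find $a_k\in\N$ with $M(f_T)=a_kf_T$ whenever $|T|=l$.

For $u=2e_1+f_t$ and $z\in\N$, we have $\rho_u(zb_n)=-zb_n-zf_tb'$. Since $\phi$ commutes with $\rho_u$,
\begin{equation}
M(z)f_t=M'(zf_t).
\label{eq:compat}
\end{equation}
If $t\in T$, this gives $M(f_T)f_t=0$, so every monomial in $M(f_T)$ contains $f_t$. Hence
\[
M(f_T)=\sum_{A\cap T=\emptyset}c_{A,T}\,f_Af_T
\]
with real coefficients $c_{A,T}$.

Fix $A$, and let $T,T'$ be $l$-element sets that avoid $A$ and differ in exactly one element, say $T\cup\{t\}=T'\cup\{t'\}$. Then $f_Tf_t=\varepsilon f_{T'}f_{t'}$ for a sign $\varepsilon$, and Eq.~\eqref{eq:compat} gives $M(f_T)f_t=\varepsilon M(f_{T'})f_{t'}$. Comparing the coefficients of $f_Af_Tf_t\ne0$ yields $c_{A,T}=c_{A,T'}$. Any two $l$-element sets avoiding $A$ are linked by a chain of such exchanges, so $c_{A,T}=c_A$ does not depend on $T$. The element $a_k=\sum_{|A|\le r-l}c_Af_A$ then satisfies $a_kf_T=M(f_T)$, because $f_Af_T=0$ whenever $A$ meets $T$.
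\end{proof}

\end{document}
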